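\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Maximal fairness: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two groups have different base rates, a classifier can satisfy only a few fairness measures at once. For seven common measures, Defrance and De Bie showed that there are exactly twelve maximal possible combinations: seven pairs and five triples. Their proof solves the systems of equations for the 21 pairs and 35 triples case by case, and treats one of them numerically. We give a short proof that avoids these calculations. Five of the measures are edges of a graph on the cells of the confusion matrix, and the difference between the two groups' matrices keeps its sign along each imposed edge. This excludes all thirty impossible triples in one argument. A one-line formula realises each of the twelve maximal combinations, and does so for all base rates strictly between 0 and 1.
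\end{abstract}

\section{Introduction}

The dispute over the recidivism score COMPAS \cite{compas} showed that one predictor can look fair by one standard and unfair by another. Chouldechova \cite{chouldechova} and Kleinberg et al.\ \cite{kleinberg} proved that this conflict cannot be avoided when base rates differ. Defrance and De Bie \cite{maximal,journal} then asked which standards can hold together. For seven measures used in binary classification they found twelve maximal combinations, which they call the \emph{maximal fairness} notions.

\paragraph{Contributions.}
We reprove their theorem from the definitions. The negative half is a sign argument on a graph with four vertices. It has two cases, and it produces the list of possible triples instead of testing candidates. The positive half is a list of twelve explicit matrices that are checked by substitution. No earlier result is used. The proof also gives an exact solution for the triple that \cite{maximal} handles numerically, and it applies to any number of groups.

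\section{Related Work}

The theorem is due to Defrance and De Bie; the contribution here is its proof. We indicate below which ingredients have appeared before.

\subsection{Surveys on fairness definitions}

Verma and Rubin \cite{verma} catalogue the common fairness measures. Berk et al.\ \cite{berk} organise them around the confusion matrix, and include overall accuracy equality and treatment equality. Names vary between authors. We use those of \cite{maximal}.

\subsection{Prior work on combining fairness definitions}

The closest work is \cite{maximal}. It eliminates variables for each pair and triple in a long appendix, and for one triple it reaches a quadratic equation that it studies through plots. It labels five measures as horizontal, vertical or diagonal, and our graph is a drawing of these labels. It also notes that in two triples any two measures imply the third; these are our triangles. The reduction from four measures to three is taken from that paper, and most of our matrices are special cases of its general solutions. Our comparisons refer to this version. Of the 85-page journal version \cite{journal} we have consulted only the abstract, which states the same classification.

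Other work treats particular combinations. Kim et al.\ \cite{fact} write fairness measures as linear and quadratic equations in the cells, including the cross-multiplied form used below. Barocas et al.\ \cite{barocas} show that separation and sufficiency force equal base rates when all cells are positive. In our terms this is the case in which all four sides of the square in Figure~\ref{fig:graph} are imposed. Garg et al.\ \cite{garg} and Bargh et al.\ \cite{bargh} show that demographic parity and equalised odds hold together for a classifier that guesses at random, which is the third row of Table~\ref{tab:triples}. A numerical instance of the fourth row appears in \cite{berk}. We know of no earlier proof of the full classification that avoids the case-by-case calculation.

\section{Maximal Combinations of Fairness Definitions}

Two groups $a$ and $b$ have base rates $1-x$ and $1-y$. Their normalised confusion matrices
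\[
A=\begin{pmatrix}TP_a&FN_a\\ FP_a&TN_a\end{pmatrix},\qquad
B=\begin{pmatrix}TP_b&FN_b\\ FP_b&TN_b\end{pmatrix}
\]
have non-negative cells, with row sums $(1-x,x)$ and $(1-y,y)$ respectively. A fairness measure asks that some statistic agree on $A$ and $B$. A \emph{solution} of a set $S$ of measures at $(x,y)$ is such a pair $(A,B)$ that satisfies every measure in $S$.

Following \cite{maximal}, we do not count a combination as possible if it can be met only through a coincidence of base rates, or only by holding a cell at a fixed value.

\begin{definition}[Possible combination]\label{def:possible}
A set $S$ of measures is \emph{possible} if, for every $(x,y)$ in some subset of $[0,1]^2$ of positive Lebesgue measure, each of the eight cells ranges over a set of positive Lebesgue measure as $(A,B)$ runs through the solutions at $(x,y)$. Solutions with a cell at a fixed value do not count: for any finite $F\subset[0,1]$, the ranges must keep positive measure when the solutions with a cell in $F$ are discarded.
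\end{definition}

The second sentence makes precise the convention that \cite{maximal} states just before its definition and applies in its proofs. We return to it in Section~\ref{sec:integration}. Clearly, every subset of a possible set is possible.

\subsection{The fairness measures}\label{sec:measures}

Table~\ref{tab:measures} lists the seven measures. Two of them equalise a sum of two cells, and we call them \emph{sum measures}. Each of the other five equalises the proportion between two cells $i$ and $j$:
\begin{equation}\label{eq:edge}
A_iB_j=A_jB_i.
\end{equation}
For example, equality of the false negative rates $FN/(TP+FN)$ cross-multiplies to $FN_aTP_b=TP_aFN_b$. We draw such a measure as an \emph{edge} between $i$ and $j$. The five edges form a square with one diagonal (Figure~\ref{fig:graph}). Zero denominators cause no difficulty, because our negative results use only \eqref{eq:edge} and our constructions have positive cells.

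\begin{table}[ht]
\centering
\caption{The seven measures. For positive cells, equalising the usual statistic is equivalent to equalising the expression in the last column.}
\label{tab:measures}
\begin{tabular}{llll}
\toprule
Measure & & Usual statistic & Expression\\
\midrule
Demographic parity & DP & positive rate & $TP+FP$\\
Overall accuracy equality & OaE & accuracy & $TP+TN$\\
\midrule
Equal opportunity & EOP & false negative rate & $FN/TP$\\
False positive parity & FPP & false positive rate & $FP/TN$\\
Predictive parity & PP & positive predictive value & $FP/TP$\\
Predictive equality & PE & false omission rate & $FN/TN$\\
Treatment equality & TE & ratio of the two errors & $FN/FP$\\
\bottomrule
\end{tabular}
\end{table}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node (TP) at (0,2) {$TP$};
\node (FN) at (3,2) {$FN$};
\node (FP) at (0,0) {$FP$};
\node (TN) at (3,0) {$TN$};
\draw (TP) -- node[above] {EOP} (FN);
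\draw (FP) -- node[below] {FPP} (TN);
\draw (TP) -- node[left] {PP} (FP);
\draw (FN) -- node[right] {PE} (TN);
\draw (FP) -- node[fill=white] {TE} (FN);
\end{tikzpicture}
\caption{EOP and FPP are the rows, PP and PE are the columns, and TE joins $FP$ to $FN$. There is no edge between $TP$ and $TN$.}
\label{fig:graph}
\end{figure}

To show that a set is possible, we use the same formula in both groups. Write $p$ for the base rate of a group and $n=1-p$.

\begin{definition}[Witness]
A \emph{witness} for $S$ is a matrix $M(p,t)$, defined for $0<p<1$ and $0<t<\frac12\min(p,n)$, such that
\begin{enumerate}
\item[(i)] its cells are positive and its row sums are $(p,n)$;
\item[(ii)] for each $p$, every cell is a non-constant rational function of $t$;
\item[(iii)] for each measure in $S$, the expression in Table~\ref{tab:measures} does not depend on $p$.
\end{enumerate}
\end{definition}

A set with a witness is possible. Indeed, for any $(x,y)\in(0,1)^2$ and all small $t>0$, the pair $A=M(1-x,t)$, $B=M(1-y,t)$ is a solution by (i) and (iii). By (ii), a finite set $F$ rules out only finitely many $t$, and on any remaining open interval of $t$ each cell sweeps out an interval of positive length.

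\subsection{Combining two fairness measures}

Only seven pairs need witnesses of their own. The others will be covered by triples.

\begin{table}[ht]
\centering
\caption{Witnesses for the seven maximal pairs. The last column gives the values of the expressions from Table~\ref{tab:measures}, with $\rho=t/(1-t)$.}
\label{tab:pairs}
\begin{tabular}{lccccl}
\toprule
Measures & $TP$ & $FN$ & $FP$ & $TN$ & Values\\
\midrule
DP, PP   & $t$ & $p-t$ & $t$ & $n-t$ & $2t,\ 1$\\
DP, PE   & $p-t$ & $t$ & $n-t$ & $t$ & $1-2t,\ 1$\\
OaE, TE  & $p-t$ & $t$ & $t$ & $n-t$ & $1-2t,\ 1$\\
EOP, PE  & $p-pt$ & $pt$ & $n-pt$ & $pt$ & $\rho,\ 1$\\
FPP, PP  & $nt$ & $p-nt$ & $nt$ & $n-nt$ & $\rho,\ 1$\\
DP, OaE  & $p/2+t$ & $p/2-t$ & $n/2-t$ & $n/2+t$ & $1/2,\ 1/2+2t$\\
DP, TE   & $p-t(n-t)$ & $t(n-t)$ & $(1+t)(n-t)$ & $t(p+t)$ & $1-t,\ t/(1+t)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:pairs}
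The seven pairs in Table~\ref{tab:pairs} are possible.
\end{proposition}

\begin{proof}
Each row of the table is a witness. Condition (i) follows from $p+n=1$ and $0<t<\frac12\min(p,n)$. The cells are polynomials in $t$ of degree one or two, which gives (ii). The last column gives (iii).
\end{proof}

\subsection{Combining three fairness measures}

The next proposition contains the whole impossibility argument.

\begin{table}[ht]
\centering
\caption{Witnesses for the five possible triples, with $\rho=t/(1-t)$ and $s=(p-t)/(1-2t)$.}
\label{tab:triples}
\begin{tabular}{lccccl}
\toprule
Measures & $TP$ & $FN$ & $FP$ & $TN$ & Values\\
\midrule
EOP, PP, TE   & $p-pt$ & $pt$ & $pt$ & $n-pt$ & $\rho,\ \rho,\ 1$\\
FPP, PE, TE   & $p-nt$ & $nt$ & $nt$ & $n-nt$ & $\rho,\ \rho,\ 1$\\
EOP, FPP, DP  & $p-pt$ & $pt$ & $n-nt$ & $nt$ & $\rho,\ 1/\rho,\ 1-t$\\
EOP, FPP, OaE & $p-pt$ & $pt$ & $nt$ & $n-nt$ & $\rho,\ \rho,\ 1-t$\\
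PP, PE, OaE   & $s(1-t)$ & $(1-s)t$ & $st$ & $(1-s)(1-t)$ & $\rho,\ \rho,\ 1-t$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:triples}
The possible triples are exactly the five in Table~\ref{tab:triples}. For any other triple and any $x\ne y$, every solution has a cell of $B$ equal to $0$, $y/2$ or $(1-y)/2$.
\end{proposition}

\begin{proof}
\emph{The five triples are possible.} The first four rows are witnesses, by the same check as before. In the last row $0<s<1$, the cells sum to $1$, and $TP+FN=t+s(1-2t)=p$, which gives (i). The cells $FN$ and $FP$ are positive and tend to $0$ with $t$. They are therefore non-constant, as are $TP=p-FN$ and $TN=n-FP$, which gives (ii). The last column gives (iii).

\medskip
\emph{No other triple is possible.} Let $x\neq y$, and let $(A,B)$ be a solution of a triple $S$ in which $B$ has no zero cell. Put $D=A-B$. Then $D\ne0$ and its cells sum to zero, so $D$ has a positive cell and a negative cell. In terms of $D$, the measures read as follows.
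\begin{itemize}
\item An edge $ij$ says $D_iB_j=D_jB_i$, by \eqref{eq:edge}. Hence $D$ has the same sign ($+$, $-$ or $0$) at both ends.
\item DP says that each column of $D$ sums to zero. OaE says that each diagonal does.
\end{itemize}

\emph{Case 1: $S$ contains at least two edges.} Two edges divide the four cells into two connected components, and the sign of $D$ is constant on each. So $D$ is positive on one component and negative on the other.

If the third measure is an edge, it must lie within a component, so it closes a triangle. The two triangles in Figure~\ref{fig:graph} are the first two triples of the table.

If the third measure is a sum measure, it matches the positive cells with the negative cells. Both components then have two cells, so the two edges are disjoint: they are the two rows or the two columns. In the second event one column of $D$ is positive, which excludes DP. This leaves the last three triples of the table.

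\emph{Case 2: $S$ consists of DP, OaE and one edge.} Since its columns and diagonals sum to zero,
\[
D=\begin{pmatrix}c&c\\-c&-c\end{pmatrix}\qquad\text{with } c\ne0 .
\]
The edge $ij$ joins cells of the same sign, so it is a row, and $D_iB_j=D_jB_i$ gives $B_i=B_j$. Thus $TP_b=(1-y)/2$ if the edge is EOP, and $FP_b=y/2$ if it is FPP.

\medskip
This proves the second assertion of the proposition. For a triple outside the table, the choice $F=\{0,\,y/2,\,(1-y)/2\}$ therefore discards every solution whenever $x\ne y$. The line $x=y$ has measure zero, so the triple is not possible.
\end{proof}

\subsection{Combining four fairness measures}

Among the five triples of Table~\ref{tab:triples}, only the third and the fourth have two measures in common.

\begin{proposition}\label{prop:four}
No set of four or more measures is possible.
\end{proposition}

\begin{proof}
Four measures from such a set would give four possible triples, any two of which have two measures in common. By Proposition~\ref{prop:triples} and the observation above, there are no such triples.
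\end{proof}

\subsection{Integration of the results}\label{sec:integration}

The classification now follows by counting.

\begin{theorem}[Defrance and De Bie]
Among DP, EOP, FPP, PP, PE, OaE and TE there are exactly twelve maximal possible combinations: the seven pairs of Table~\ref{tab:pairs} and the five triples of Table~\ref{tab:triples}. A combination is possible if and only if it is contained in one of them.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:triples} and~\ref{prop:four}, the five triples are the only possible sets with more than two measures, so they are maximal. They contain $5\cdot3-1=14$ distinct pairs, because only $\{\mathrm{EOP},\mathrm{FPP}\}$ occurs twice. The other $21-14=7$ pairs are those of Table~\ref{tab:pairs}. These are possible by Proposition~\ref{prop:pairs}, and maximal because they lie in no possible triple. Finally, every measure lies in a possible pair, and subsets of possible sets are possible.
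\end{proof}

We close with three observations that the proof does not need.

\paragraph{All base rates.}
The witnesses work on the whole open square $0<x,y<1$. In \cite{maximal} the triple $\{\mathrm{PP},\mathrm{PE},\mathrm{OaE}\}$ is reported, on numerical evidence, to be solvable for only some base rates. The last row of Table~\ref{tab:triples} shows that there is no restriction inside the square. It describes a classifier whose predictions, positive or negative, are wrong with probability $t$.

\paragraph{More groups.}
Read Definition~\ref{def:possible} for $k\ge2$ groups, with $k$ base rates and $4k$ cells. The same twelve sets result. For possibility, give each group the matrix $M(p,t)$ for its own base rate $p$, with a common small $t$. For impossibility, apply Proposition~\ref{prop:triples} to two groups with different base rates.

\paragraph{The convention on fixed values.}
The theorem also holds if Definition~\ref{def:possible} discards only the solutions with a zero cell. The witnesses have no zero cell. For $x\ne y$, an excluded triple either has no positive solution (Case~1), or has one particular cell that is constant over all its positive solutions (Case~2).

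Some convention of this kind is necessary for the theorem to be true. Chouldechova's triple $\{\mathrm{EOP},\mathrm{FPP},\mathrm{PP}\}$, which \cite{maximal} lists as impossible, has the two degenerate families of solutions
\[
\begin{pmatrix}0&p\\ nt&n-nt\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}pt&p-pt\\ 0&n\end{pmatrix}.
\]
Each family freezes one row. If they were counted and pooled, however, every cell would range over an interval.

\section{Conclusion}

The twelve maximal fairness notions can be read off a square with one diagonal. A possible triple is either a triangle, or two opposite sides together with a sum measure that pairs the cells across them. The maximal pairs are the pairs that these triples leave uncovered. Our witnesses were chosen to be easy to check, and they say nothing about the best accuracy that a classifier can reach on given data under each combination. It would be interesting to know whether the sign argument extends to more than two classes, where the graph of cells is larger.

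\begin{thebibliography}{99}

\bibitem{compas}
J.~Angwin, J.~Larson, S.~Mattu and L.~Kirchner. Machine bias. \emph{ProPublica}, 2016.

\bibitem{bargh}
M.~S.~Bargh, S.~Choenni and F.~ter Braak. Unravelling the (in)compatibility of statistical-parity and equalized-odds. arXiv:2601.19035, 2026.

\bibitem{barocas}
S.~Barocas, M.~Hardt and A.~Narayanan. \emph{Fairness and Machine Learning: Limitations and Opportunities}. MIT Press, 2023.

\bibitem{berk}
R.~Berk, H.~Heidari, S.~Jabbari, M.~Kearns and A.~Roth. Fairness in criminal justice risk assessments: the state of the art. arXiv:1703.09207, 2017.

\bibitem{chouldechova}
A.~Chouldechova. Fair prediction with disparate impact: a study of bias in recidivism prediction instruments. \emph{Big Data} 5(2):153--163, 2017.

\bibitem{maximal}
M.~Defrance and T.~De Bie. Maximal fairness. arXiv:2304.06057, 2023.

\bibitem{journal}
M.~Defrance and T.~De Bie. Maximal combinations of fairness definitions. \emph{Journal of Artificial Intelligence Research} 82:1495--1579, 2025.

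\bibitem{garg}
P.~Garg, J.~Villasenor and V.~Foggo. Fairness metrics: a comparative analysis. arXiv:2001.07864, 2020.

\bibitem{fact}
J.~S.~Kim, J.~Chen and A.~Talwalkar. FACT: a diagnostic for group fairness trade-offs. \emph{International Conference on Machine Learning}, 2020. arXiv:2004.03424.

\bibitem{kleinberg}
J.~Kleinberg, S.~Mullainathan and M.~Raghavan. Inherent trade-offs in the fair determination of risk scores. \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem{verma}
S.~Verma and J.~Rubin. Fairness definitions explained. \emph{International Workshop on Software Fairness}, 2018.

\end{thebibliography}

\end{document}
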